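# Two-point stepsizes in SVRG can diverge on ridge regression: a sharp limit to Raydan's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Barzilai–Borwein method converges on every strictly convex quadratic. Its variance reduced versions, SVRG-BB and STSG, divide the stepsize by the epoch length $T$ and are run with $T=2n$, whatever the condition number $\kappa$. We show that they do not inherit this guarantee. For every $T\ge9$ they diverge in mean square on a ridge regression problem in $\mathbb R^3$. For large $T$ it suffices that $\kappa=cT$ with $c>2$, and for $c\ge50$ they diverge along every sample path from most starting directions. The component Hessians need only differ by $(\kappa/T-1)^{-T}\exp(O(\sqrt T))$, and for odd $T$ we prove a matching convergence theorem. With identical Hessians, the guarantee holds exactly when $T$ is odd.

*Key words and phrases.* Stochastic optimization, variance reduction, two-point stepsize, ridge regression, divergence.

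## 1. Introduction

Training a linear model on samples $(\mathbf a_i,y_i)_{i=1}^n$ leads to the problem
$$\min_{\mathbf w\in\mathbb R^d}F(\mathbf w)=\frac1n\sum_{i=1}^nf_i(\mathbf w).$$
Two standard cases are ridge regression and regularized logistic regression:
$$f_i(\mathbf w)=\tfrac12(\mathbf a_i^\top\mathbf w-y_i)^2+\tfrac\lambda2\|\mathbf w\|^2,\tag{1}$$
$$f_i(\mathbf w)=\ln\bigl(1+\exp(-y_i\mathbf a_i^\top\mathbf w)\bigr)+\tfrac\lambda2\|\mathbf w\|^2.\tag{2}$$
The stochastic variance reduced gradient (SVRG) method [6] solves such problems in epochs of $T$ steps, but it needs a learning rate. Two-point stepsizes are a popular way to compute one automatically.

### 1.1. Background of two-point stepsizes

Barzilai and Borwein [1] introduced a long and a short stepsize. Raydan [9] proved that the resulting gradient methods converge on every strictly convex quadratic, however ill-conditioned. The rate is R-linear [3], and it was sharpened in [8, 12]. Convergence persists when stepsizes are delayed or reused [5]. The iterates can show large temporary spikes [4], and on non-quadratic strongly convex functions the method can fail [2].

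Tan, Ma, Dai and Qian [11] used the long stepsize, divided by $T$, in SVRG. This is SVRG-BB. The stochastic two-point stepsize gradient (STSG) method of Shao, Xue, Yu and Zheng [10] switches between the two stepsizes. Both papers prove linear convergence when $T$ is large relative to the condition number; in [11], $T$ must be of the order of its cube. Li, Wang and Giannakis [7] analyze variants whose divisor depends on the condition number.

### 1.2. Motivation and organization

The authors of [10] recall Raydan's theorem when introducing their stepsizes, and their experiments use $T=2n$ regardless of conditioning. For $T=1$, STSG is a deterministic two-point method. It is natural to ask whether the restriction on $T$ is needed at all on quadratics: *does Raydan's theorem survive inside SVRG?*

The answer is no, and exponentially small differences between the component Hessians are enough to break it. A long stepsize, repeated $T$ times, creates an exponentially large spike in the direction of high curvature. Sampling leaks a small part of this spike into the directions of low curvature, where the next spike arrives before the leak has been removed.

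Section 2 states the algorithm, proves the convergence results, and constructs the divergent examples. Section 3 treats binary classification, and Section 4 concludes.

## 2. Algorithm

**Algorithm 1 (STSG [10]).** Choose $\tilde{\mathbf w}_0$, $\eta_0>0$, $T$ and a threshold $\epsilon>0$. For $k=0,1,\dots$:

1. Set $\mathbf w_0=\tilde{\mathbf w}_k$. For $0\le t<T$, draw $i_t$ uniformly and independently, and set
$$\mathbf w_{t+1}=\mathbf w_t-\eta_k\bigl(\nabla f_{i_t}(\mathbf w_t)-\nabla f_{i_t}(\tilde{\mathbf w}_k)+\nabla F(\tilde{\mathbf w}_k)\bigr).$$
2. Set $\tilde{\mathbf w}_{k+1}=\mathbf w_T$, $\ \mathbf s_k=\tilde{\mathbf w}_{k+1}-\tilde{\mathbf w}_k$ and $\mathbf y_k=\nabla F(\tilde{\mathbf w}_{k+1})-\nabla F(\tilde{\mathbf w}_k)$.
3. Set $\eta_{k+1}=\alpha_{k+1}/T$, where
$$\alpha_{k+1}=\begin{cases}\mathbf s_k^\top\mathbf y_k/\|\mathbf y_k\|^2&\text{if }\mathbf s_k^\top\mathbf y_k<\epsilon\quad\text{(short)},\\ \|\mathbf s_k\|^2/\mathbf s_k^\top\mathbf y_k&\text{otherwise}\quad\text{(long)}.\end{cases}$$

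We put $\alpha_0=T\eta_0$, and $\alpha_{k+1}=1$ if $\mathbf s_k=0$. The *long method* (SVRG-BB) and the *short method* always use the corresponding formula.

**Assumption 1.** In this section each $f_i$ is a convex quadratic with Hessian $A_i$. The extreme eigenvalues of $A=\frac1n\sum_iA_i$ are $1$ and $\mu=1/\kappa>0$.

This normalization only rescales $\eta_0$ and $\epsilon$. Both quotients lie in $[1,\kappa]$, and the short one is at most the long one. We write $\mathbf e_k=\tilde{\mathbf w}_k-\mathbf w_*$, where $\mathbf w_*$ is the minimizer.

**Definition 2.1.** The *dispersion* and the *spike factor* are
$$\sigma=\max_i\|A_i-A\|,\qquad\Gamma=\max\{1,\kappa/T-1\}^T.$$

### 2.1. Preparation: one epoch

Within an epoch we drop the index $k$ and put $\mathbf u_t=\mathbf w_t-\tilde{\mathbf w}$ and $Q=\max\{1,\eta-1\}$.

**Lemma 2.2.** *If $\alpha\sigma\le1$, then for $t\le T$ we have $\mathbf u_t=((I-\eta A)^t-I)\mathbf e+\mathbf d_t$, where*
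$$\mathbf d_t=-\eta\sum_{j<t}(I-\eta A)^{t-1-j}(A_{i_j}-A)\mathbf u_j,\qquad\|\mathbf d_t\|\le4\alpha\sigma Q^t\|\mathbf e\|.$$

*Proof.* The formula follows from $\mathbf u_{t+1}=(I-\eta A_{i_t})\mathbf u_t-\eta A\mathbf e$. Since $\|I-\eta A\|\le Q$, the ratio $D_t=\|\mathbf d_t\|/(Q^t\|\mathbf e\|)$ satisfies $D_{t+1}\le D_t+\eta\sigma(2+D_t)$. Hence $D_t\le2(\exp(\alpha\sigma)-1)\le4\alpha\sigma$. ∎

**Lemma 2.3.** *Let $1\le\alpha\le\kappa$, let $\ell$ be an eigenvalue of $A$, and put $P=(1-\eta\ell)^T$. Then:*

- *(a) $|P|\le\Gamma$.*
- *(b) If $\eta\ell\le1$, then $0\le P\le1-\mu/2$.*
- *(c) If $\eta\ell\le1$ or $T$ is odd, then $|P|\le2\kappa|1-P|$.*

*Proof.* Part (a) follows from $0<\eta\ell\le\kappa/T$, and (b) from $P\le\exp(-\mu)$. Part (c) follows from (b) when $\eta\ell\le1$, and from $P<0$ otherwise. ∎

### 2.2. Convergence analysis

The arguments for odd $T$ adapt Raydan's induction over the spectrum [9, 3].

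**Theorem 2.4.** *The following hold for $k\ge1$, in every dimension, along every sample path, and for any choice between the two formulas in each epoch.*

- *(i) If $\kappa\le2T-1$ and $\sigma\le1/(16\kappa^2)$, then $\|\mathbf e_{k+1}\|\le(1-\mu/4)\|\mathbf e_k\|$.*
- *(ii) If $T$ is odd, $\kappa\le T^2/2$ and $\sigma\le2^{-11}\kappa^{-4}\Gamma^{-1}$, then $\|\mathbf e_k\|\le64\kappa^2\Gamma(1-\mu/4)^{k-1}\|\mathbf e_1\|$.*

*Proof.* In (i) we have $\eta\ell\le2-1/T$, so $Q=1$ and $|P|\le1-\mu/2$. Lemma 2.2 gives the claim.

For (ii), split $\mathbf e_k=\mathbf x_k+\mathbf z_k$ along the eigenvalues $\ell\le T\mu$ and $\ell>T\mu$. Split $\mathbf s_k=\mathbf s^x+\mathbf s^z$ in the same way. Define
$$V_k=\|\mathbf x_k\|+\frac{\mu^2}{16}c_k\|\mathbf z_k\|,\qquad c_k=\begin{cases}1&\text{if }\eta_k>1,\\1/(2\Gamma)&\text{if }\eta_k\le1.\end{cases}$$
Let $D$ be the norm of $\mathbf d_T$ in epoch $k$. By Lemma 2.2,
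$$D\le8\kappa\sigma\Gamma c_k\|\mathbf e_k\|\le128\kappa^3\sigma\Gamma V_k\le\mu V_k/16.$$
Lemma 2.3(b) gives $\|\mathbf x_{k+1}\|\le(1-\mu/2)\|\mathbf x_k\|+D$ and $\|\mathbf s^x\|\le\|\mathbf x_k\|+D$. We claim that
$$c_{k+1}\|\mathbf z_{k+1}\|\le(1-\mu/2)c_k\|\mathbf z_k\|+2\kappa\|\mathbf x_k\|+5\kappa D.\tag{3}$$

If $\eta_{k+1}\le1$, this follows from Lemma 2.3(a) when $\eta_k>1$, and from Lemma 2.3(b) when $\eta_k\le1$.

If $\eta_{k+1}>1$, the long quotient exceeds $T$, so $T\mu\|\mathbf s^z\|^2\le\mathbf s_k^\top A\mathbf s_k\le\|\mathbf s_k\|^2/T$. Since $\kappa\le T^2/2$, this gives $\|\mathbf s^z\|\le\|\mathbf s^x\|$. Lemma 2.3(c) yields $\|\mathbf z_{k+1}\|\le2\kappa(\|\mathbf s^z\|+D)+D$, which proves (3).

Adding the estimates, we get
$$V_{k+1}\le(1-\mu/2)V_k+\tfrac\mu8\|\mathbf x_k\|+2D\le(1-\mu/4)V_k.$$
Finally, $\|\mathbf e_k\|\le32\kappa^2\Gamma V_k$ and $V_1\le2\|\mathbf e_1\|$. ∎

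**Remark 1.** Parity was needed only when $\eta_k,\eta_{k+1}>1$. In that case we still have $\|\mathbf z_{k+1}\|\le\|\mathbf z_k\|+\|\mathbf s^x\|$. So for even $T$, the other hypotheses of (ii) give $V_{k+1}\le(1+256\kappa^3\sigma\Gamma)V_k$. Convergence itself can fail, as the next theorem shows.

**Theorem 2.5.** *Let $\sigma=0$. If $T$ is odd, all three methods converge to $\mathbf w_*$ for every $\kappa$. If $T$ is even and $\kappa>2T$, each of them converges to a point other than $\mathbf w_*$ for some two-dimensional problem and initial data.*

*Proof.* Let $T$ be odd and diagonalize $A$, with $\ell_1\le\dots\le\ell_d$. Suppose that the coordinates of $\mathbf e_k$ before the $j$-th tend to zero, and let $k\ge2$.

If $\eta_k\ell_j\le3/2$, the $j$-th coordinate contracts by the factor $1-\mu/2$. Otherwise $\mathbf s=\mathbf s_{k-1}$ satisfies $\mathbf s^\top A\mathbf s\le\frac23\ell_j\|\mathbf s\|^2$, so $s_j^2\le2\sum_{i<j}s_i^2=o(1)$. Lemma 2.3(a),(c) then gives $|e_{k+1,j}|\le2\kappa\Gamma|s_j|=o(1)$. Thus $e_{k,j}\to0$, and induction on $j$ applies.

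Now let $T$ be even. Take $A=\operatorname{diag}(1,\mu)$ and $\mathbf e_0=(z_0,x_0)$ with positive entries, and fix one of the two formulas. Choose $\bar\eta\in(2,\kappa/T)$ and put $I=[2,\bar\eta]$. While the learning rates stay in $I$, we have $z_k\ge z_0$ and $0<x_k\le(1-2\mu)^{Tk}x_0$.

If $\eta_k=2$, then $z_{k+1}=z_k$, so $\eta_{k+1}=\kappa/T>\bar\eta$. If $\eta_k=\bar\eta$, then
$$\frac{|z_{k+1}-z_k|}{|x_{k+1}-x_k|}\ge\bigl((\bar\eta-1)^T-1\bigr)\frac{z_0}{x_0},$$
so $\eta_{k+1}<2$ provided $z_0/x_0$ is large. The intermediate value theorem therefore gives nested compact intervals of values of $\eta_0$, the $k$-th of which is mapped onto $I$ by $\eta_k$.

For $\eta_0$ in their intersection, every $\alpha_k$ is at least $4$. Hence $|z_{k+1}-z_k|\le|x_{k+1}-x_k|$, and $\mathbf e_k\to(z_\infty,0)$ with $z_\infty\ge z_0$. After scaling $\mathbf e_0$ down, this run of the short method is also a run of STSG. ∎

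### 2.3. Divergence analysis

The failure in Theorem 2.5 uses exceptional initial data. We now show that positive dispersion produces divergence from open sets.

**Assumption 2.** The number $n$ is divisible by $3$, $\ T\ge9$, $\ \kappa\ge2T$ is sufficiently large, and $\exp(-\kappa/2)\le\tau\le3\kappa^{-5}$.

Let $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^2$ consist of three unit vectors at mutual angles of $120^\circ$, each repeated $n/3$ times. Choose $\lambda\in(0,\mu)$ with $\lambda+\tau^2/(2-2\lambda)=\mu$. Consider the ridge regression problem (1) with arbitrary labels and
$$\mathbf a_i=(1-\lambda)^{-1/2}\,(1-\lambda,\ \tau\mathbf v_i)\in\mathbb R^3.\tag{4}$$
Then $A=\operatorname{diag}(1,\mu,\mu)$ and
$$A_i-A=\begin{pmatrix}0&\tau\mathbf v_i^\top\\ \tau\mathbf v_i&R_i\end{pmatrix},\qquad\|R_i\|\le\tau^2,\qquad\sigma\le2\tau.$$

Write $\mathbf e=(z,\mathbf x)\in\mathbb R\times\mathbb R^2$, and mark the values after an epoch by $+$. Put $q=1-\eta$, $\ m=q^T$ and $p=(1-\eta\mu)^T$. Lemma 2.2 gives
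$$z^+=mz+O(\alpha\tau Q^T\|\mathbf e\|),\qquad\mathbf x^+=p\mathbf x+O(\alpha\tau Q^T\|\mathbf e\|).\tag{5}$$
For $\alpha\ge1$, substituting the lemma's expression for $\mathbf u_t$ into its formula for $\mathbf d_T$ gives the finer estimate
$$\mathbf x^+=p\mathbf x+\tau z\sum_{t<T}\eta(1-\eta\mu)^{T-1-t}(1-q^t)\mathbf v_{i_t}+O(\alpha^2\tau^2Q^T\|\mathbf e\|).\tag{6}$$
Here and below, all error terms are uniform over sample paths.

To treat both formulas together, let $\nu=\mu$ for the long method and $\nu=\mu^{3/2}$ for the short method. Define
$$\mathbf X=\frac{\mathbf x}z,\qquad r=\nu^2\|\mathbf X\|^2,\qquad b^+=\frac{\nu^2\|\mathbf x^+-\mathbf x\|^2}{\mu^2(z^+-z)^2}.$$
In both cases $\alpha^+=\alpha(b^+)$, where $\alpha(b)=(1+b)/(1+\mu b)$. For $\alpha=\alpha(b)<T$, set
$$g(b)=\Bigl(\frac pm\Bigr)^2,\qquad h(b)=\Bigl(\frac{1-p}{\mu(1-m)}\Bigr)^2,\qquad g_0=g(0),\qquad h_0=h(0).$$
Assumption 2 gives $7<g_0<8.5$.

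The next three lemmas describe a cycle: the stepsize rises, a spike occurs, and the spike decays.

**Lemma 2.6 (rise).**

*(a) The functions $g$ and $h$ are increasing. Moreover $1\le h\le3\alpha^2$, $\ (\ln h)'\le2$, and*
$$(\ln g)'=2\alpha'(b)\Bigl(\frac1{1-\eta}-\frac\mu{1-\eta\mu}\Bigr).$$

*(b) Suppose that $1\le\alpha<T$, $\ r\ge\kappa^{-2}$, and $\theta=\alpha\tau(\|\mathbf X\|/m+\kappa)$ is small. Then*
$$r^+=rg(b)(1+O(\theta)),\qquad b^+=rh(b)(1+O(\theta)),\qquad\|\mathbf x^+\|\ge(1-2\alpha\mu)\|\mathbf x\|.$$

*(c) Let $U\ge1$ satisfy $\alpha(U)<T$. Put $\Psi(r,b)=(rg(b),rh(b))$, with $g,h$ frozen at their values at $U$ for $b>U$. There are $\bar r_0\in[1/\kappa,20/\kappa]$ and $5\le K=O(\ln\kappa)$ such that the orbit $(\bar r_k,\bar b_k)=\Psi^k(\bar r_0,0)$ satisfies $\bar b_K=U$ and $\bar b_{k+1}\ge7\bar b_k$.*

*Proof.* (a) The formula for $(\ln g)'$ is direct. The logarithmic derivative of $1-(1-\eta)^T$ with respect to $\ln\eta$ is
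$$H(\eta)=T\Big/\sum_{j<T}(1-\eta)^{-j}\in(0,1],$$
which is decreasing. Hence $d\ln h/d\ln\alpha=2(H(\mu\eta)-H(\eta))\in[0,2]$. Also $\sqrt h=\sum_{j<T}(1-\eta\mu)^j/\sum_{j<T}q^j\ge1$. The upper bound on $h$ follows from $1-p\le\alpha\mu$ and $m\le\exp(-1)$.

(b) Here $\|\mathbf X\|\ge1$, $\ p\ge\frac12$, $\ 1-m\ge\frac12$ and $1-p\ge\mu/2$. So (5) determines $z^+$, $\mathbf x^+$, $z^+-z$ and $\mathbf x^+-\mathbf x$ with relative error $O(\theta)$. The last claim uses $p\ge1-\alpha\mu$.

(c) The map $\Psi$ is continuous and preserves the coordinatewise order. Along an orbit starting with $b=0$, both coordinates grow by a factor of at least $g_0$ per step. Let $K$ be the last index at which the orbit of $(1/\kappa,0)$ has $b\le U$. Then $5\le K=O(\ln\kappa)$, because $1\le U<2T$. Since $\Psi(20/\kappa,0)\ge\Psi^2(1/\kappa,0)$, the orbit of $(20/\kappa,0)$ has $b>U$ at step $K$. Continuity gives $\bar r_0$. ∎

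**Lemma 2.7 (spike).** *Suppose that $\eta\ge c'>2$, $\ \|\mathbf X\|\ge1$, and*
$$\theta=\kappa^2\tau\|\mathbf X\|+\|\mathbf X\|/(\tau Q^T)$$
*is small. Then, with constants depending only on $c'$, we have $|z^+|=(1+O(\theta))Q^T|z|$ and $b^+=O(\tau^2)$. If the last $J\ge1$ vectors $\mathbf v_{i_t}$ of the epoch all equal $\mathbf v$, then*
$$\|\mathbf X^+/\tau-\mathbf v\|\le\frac{2\eta}{(\eta-2)(\eta-1)^J}+O(\theta+\mu).$$

*Proof.* The estimate for $z^+$ follows from (5). Put $\rho=(1-\eta\mu)/Q$. Dividing (6) by $\tau z^+$ and using $q=-Q$ gives
$$\frac{\mathbf X^+}\tau=\frac\eta Q\sum_{j<T}(-\rho)^j\mathbf v_{i_{T-1-j}}+O(\theta).$$
This vector is bounded, and $\|\mathbf x\|=O(\theta\tau|z^+|)$, so $b^+=O(\tau^2)$.

Compare the sum with $\frac\eta Q\sum_{j\ge0}(-\rho)^j\mathbf v=\mathbf v/(1-\mu)$. The difference has norm at most $2\eta\rho^J/(Q(1-\rho))$, and $\rho\le1/Q$. ∎

For the decay, define
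$$\gamma_t=\frac{1-(1-1/T)^t}{T(1-\mu/T)^{t+1}}\ge0,\qquad\omega=\frac{\sum_{t<T}\gamma_t}{1-g_0^{-1/2}}.$$
Both $\sum_t\gamma_t$ and $g_0^{-1/2}$ equal $(1-1/T)^T(1+O(\mu))$, so $\omega<0.59$. Let $\mathbf W_j=\sum_t\gamma_t\mathbf v_{i_t}$, formed with the indices of epoch $j$.

**Lemma 2.8 (decay).** *Let $\hat r\in[1/(2\kappa),20/\kappa]$, and start with $r_0<\hat r$ and $b_0\le1/\kappa$. Let $N$ be the first index with $r_N\ge\hat r$, or $\lfloor\kappa\rfloor$ if that is smaller. For $k\le N$ there are vectors $\mathbf Z_k$ with*
$$\mathbf Z_k=\mathbf X_0+\tau\sum_{j<k}g_0^{-j/2}\mathbf W_j+O(\tau/\kappa),\tag{7}$$
$$r_k=(1+O(1/\kappa))\,g_0^k\nu^2\|\mathbf Z_k\|^2,\qquad\|\mathbf x_k\|\ge\tfrac18|z_0|\,\|\mathbf Z_k\|.\tag{8}$$
*If $\|\mathbf Z_N\|\ge\tau/2$, then*
$$r_{N-1}<\hat r\le r_N=(1+o(1))g_0r_{N-1},\qquad b_N=(1+o(1))h_0r_{N-1}.\tag{9}$$
*If $\|\mathbf X_0/\tau-\mathbf v_i\|\le1/20$ for some $i$, then*
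$$0.65\,\tau\le\|\mathbf Z_k\|\le1.65\,\tau\qquad(k\le N).\tag{10}$$

*Proof.* For $k<N$ we have $\|\mathbf X_k\|\le5\kappa$. If $\alpha_k\le2$, then (5) gives $b_{k+1}\le32r_k+O(\kappa^2\tau^2)$. By induction, $b_k=O(1/\kappa)$ and $\alpha_k=1+O(1/\kappa)$. Equations (5) and (6) now give
$$\mathbf X_{k+1}=G_k\bigl(\mathbf X_k+\tau\mathbf W_k+O(\tau/\kappa)\bigr),$$
where
$$G_k=\frac{p_kz_k}{z_{k+1}}=\sqrt{g(b_k)}\,(1+O(\kappa\tau))\in[2,3].$$
In particular, $\|\mathbf X_k\|\le\frac12\|\mathbf X_{k+1}\|+\tau$. Summing backwards from $N-1$ shows that $\sum_{k<N}r_k=O(1/\kappa)$, and hence $\sum_{k<N}b_k=O(1/\kappa)$. Therefore
$$\prod_{j<k}G_j=g_0^{k/2}(1+O(1/\kappa)).$$

Set $\mathbf Z_k=\mathbf X_k/\prod_{j<k}G_j=\mathbf x_k/(z_0\prod_{j<k}p_j)$. Then (7) and (8) follow, since $\prod_{j<k}p_j\ge(1-2\mu)^\kappa\ge1/8$.

Suppose $\|\mathbf Z_N\|\ge\tau/2$. If $N=\lfloor\kappa\rfloor$, then (8) and $\tau\ge\exp(-\kappa/2)$ give $r_N>1$. So $r_N\ge\hat r$ in either case. As $G_{N-1}\le3$, we have $r_{N-1}\ge\hat r/10$, and Lemma 2.6(b) gives (9).

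Finally, the sum in (7) is a nonnegative combination of the $\mathbf v_j$ with total weight at most $\omega<0.59$. The triangle inequality gives the upper bound in (10). For the lower bound, take the inner product with $\mathbf v_i$ and use $\mathbf v_i^\top\mathbf v_j\ge-\frac12$. ∎

Our first divergence theorem covers short epochs as well as long ones.

**Theorem 2.9.** *Fix $T\ge9$, $n$ divisible by $3$, and either the long or the short method. For every sufficiently large $\kappa$, there are a problem (4) and a nonempty open cone of initial errors on which, with $\eta_0=1/T$, we have $\mathbb E\|\mathbf e_k\|^2\to\infty$.*

*Proof.* Here $\kappa\to\infty$, and constants may depend on $T$. Put $\vartheta=\kappa^{-1/T}$ and define $U$ by $\alpha(U)=T(1-\vartheta)$, so that $U\to T-1$. Take the orbit of Lemma 2.6(c), which does not depend on $\tau$. Since $g_0<9$, we can choose $\tau\in[\kappa^{-5},3\kappa^{-5}]$ so that $\nu^2\tau^2(1+\omega)^2/\bar r_0$ is an integer power of $g_0$.

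Call a state *tuned* if $|\ln(r/\bar r_0)|<\vartheta^{3/2}$ and $0\le b\le\bar b_1$. Start from a tuned state with $b=0$. We follow one cycle.

*Rise.* For $k\ge1$ let $\Delta_k=\max\{|\ln(r_k/\bar r_k)|,|\ln(b_k/\bar b_k)|\}$. On $[0,2U/7]$ we have $\eta<1/2$ and $(\ln g)'\le4$. Lemma 2.6 gives $\Delta_1=O(\vartheta^{3/2})$ and, inductively for $1\le k<K$,
$$\Delta_{k+1}\le(1+8\bar b_k)\Delta_k+O(\kappa^{-3}).$$
Since $\sum_{k<K}\bar b_k=O(1)$, we obtain $\Delta_K=O(\vartheta^{3/2})$. Hence $r_K\asymp1$, $\ 1-\eta_K\sim\vartheta$ and $m_K\sim1/\kappa$.

One more application of Lemma 2.6(b) gives $r_{K+1}\asymp\kappa^2$ and $6U\le b_{K+1}=O(1)$. Thus $5\le\eta_{K+1}=O(1)$. In that epoch $|m|\asymp|1-m|\asymp1$, so (5) gives $r_{K+2}\asymp b_{K+2}\asymp\kappa^2$. Up to this point, $\|\mathbf x_k\|\ge(1-o(1))\|\mathbf x_0\|$.

*Spike.* Now $\eta_{K+2}\sim\kappa/T$ and $\|\mathbf X_{K+2}\|=O(\kappa^{5/2})$. Lemma 2.7 applies with $J=1$ and $\theta=O(\kappa^{-1/2})$. With $\mathbf v$ the last vector drawn, it gives
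$$\mathbf X^+=\tau(\mathbf v+O(\kappa^{-1/2})),\qquad\tau|z^+|\ge C^{-1}\kappa^{T-15/2}\|\mathbf x_0\|.$$

*Decay.* Apply Lemma 2.8 with $\hat r=\bar r_0/2$. By (8) and (10), $N$ exceeds $M=\lceil2\ln\kappa/T\rceil$. Consider the event that only $\mathbf v$ is drawn in the first $M$ epochs of the decay. Its probability is $\pi=3^{-TM}\ge3^{-T}\kappa^{-2.2}$.

On this event, (7) gives $\mathbf Z_N=\tau((1+\omega)\mathbf v+O(\vartheta^{1.9}))$. By (8), (9) and the choice of $\tau$, we have $r_N=\bar r_0(1+O(\vartheta^{1.9}))$ and $b_N\le\bar b_1$. So the state is tuned again. The value of $N$ is deterministic on this event, and $\|\mathbf x\|$ has grown by a factor of at least $R=C^{-1}\kappa^{3/2}$, after enlarging $C$.

Requiring this event in each of the first $j+1$ cycles gives, throughout cycle $j+1$,
$$\mathbb E\|\mathbf e_k\|^2\ge\tfrac14\pi^{j+1}R^{2j}\|\mathbf x_0\|^2.$$
Since $\pi R^2>1$ for large $\kappa$, the theorem follows. ∎

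We next let $T$ grow, in order to get sharp parameters and to remove the dependence on favorable draws. Fix $c>2$ and $0<\delta\le0.03$, and suppose that
$$cT\le\kappa\le T^2/2,\qquad\tau_0\le\tau\le3\tau_0,\qquad\tau_0=\exp(\sqrt T)/\Gamma.\tag{11}$$
Then $\tau$ is exponentially small in $T$, and $\ln\Gamma\le T\ln(\kappa/T)\le\kappa/2$. So Assumption 2 holds for large $T$. All limits below are uniform in (11).

Use Lemma 2.6(c) with $U=T^{1/4}$. Call a state *ready* if
$$\exp(\delta)\,\bar r_0\le r\le\exp(-\delta)\,\bar r_1,\qquad0\le b\le\bar b_1.$$
From a ready state, the stepsize jumps over all the intermediate values that would give a weak spike.

**Lemma 2.10.** *For large $T$, every sample path from a ready state satisfies $b_k\le U$ for $k<K$, and*
$$b_K\ge T^4,\qquad1\le\|\mathbf X_K\|\le\exp(4U),\qquad\min_{k\le K}\|\mathbf x_k\|\ge(1-o(1))\|\mathbf x_0\|.$$

*Proof.* On $[0,U]$ we have $1\le(\ln g)'\le3$, so $g(b)\le\exp(3+3b)$. Since $h\ge1$, for $1\le k\le K$ we have
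$$\bar r_{k-1}\le\bar b_k,\qquad\bar r_k\le\bar r_{k+1}\le\bar b_k\,g(\bar b_k)^2.$$
In particular, $\bar r_{K+1}\le\exp(7U)$. Together with $h\le3(1+b)^2$, these bounds also give $\bar b_{k+2}\le\exp(C(1+\bar b_k))$ for $1\le k\le K-2$, with an absolute constant $C$. As $\bar b_K=U$, it follows that
$$\bar b_{K-2}\ge C^{-1}\ln U-1,\qquad\bar b_{K-4}\to\infty.\tag{12}$$

When $b\le U$ and $1/\kappa\le r\le\exp(7U)$, the error factors in Lemma 2.6(b) lie between $\exp(\pm T^{-2})$. Put $\delta_k=\delta-kT^{-2}\ge\delta/2$. Monotonicity and induction give, for $k\le K$,
$$\exp(\delta_k)\bar r_k\le r_k\le\exp(-\delta_k)\bar r_{k+1},\qquad\exp(\delta_k)\bar b_k\le b_k\le\bar b_{k+1}.$$
Since $\mu\sum_{k<K}\alpha_k=o(1)$, this proves all the claims except the one about $b_K$.

For that claim, let $D_k=\ln(r_k/\bar r_k)>0$. For $k<K$,
$$D_{k+1}\ge b_k-\bar b_k-1,\qquad b_{k+1}\ge\exp(D_k-1)\,\bar b_{k+1}.$$
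By (12), $D_{K-3}\ge(\exp(\delta/2)-1)\bar b_{K-4}-1\to\infty$. Hence $b_{K-2}/\bar b_{K-2}\to\infty$. Using (12) again, we get $D_{K-1}/\ln T\to\infty$, and so $b_K\ge T^4$. ∎

**Theorem 2.11.** *For every $c>2$ and $\delta_0>0$ there is a $T_0$ with the following property. Let $T\ge T_0$ and $cT\le\kappa\le T^2/2$, let $n$ be divisible by $3$, and fix the long or the short method. Then there is a ridge regression problem in $\mathbb R^3$ with condition number $\kappa$ and dispersion*
$$\sigma\le6\exp(\sqrt T)\,(\kappa/T-1)^{-T}$$
*on which the following holds. For each $\eta_0\in(0,1/T]$ there is an open cone $\mathcal C$, containing all but a fraction $\delta_0$ of the directions, such that for $\mathbf e_0=(z_0,\mathbf x_0)\in\mathcal C$:*

- *(i) $\mathbb E\|\mathbf e_k\|^2\to\infty$, and $\|\mathbf e_k\|\to\infty$ along some sample paths.*
- *(ii) If $c\ge50$, then along every sample path*
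$$\|\mathbf e_k\|\ge\tfrac1{20}\exp\Bigl(\tfrac12\sqrt T\,\lfloor k/(2\kappa)\rfloor\Bigr)\|\mathbf x_0\|\to\infty.$$

*Proof.* Let $J\ge1$ be the least integer with
$$\frac{2c}{(c-2)(c-1)^J}<\frac1{20}.$$
Call an epoch with $\eta_k>2$ a spike. Call it *regular* if its last $J$ vectors $\mathbf v_{i_t}$ coincide. If $c\ge50$, then $J=1$ and every spike is regular.

*Step 1: choice of $\tau$.* Call $\xi>0$ *admissible* if $\ln(\nu^2\xi^2/\bar r_0)$ is at distance at least $2\delta$ from the lattice $(\ln g_0)\mathbb Z$. We have $\ln g_0\to2$ and
$$2\ln(1.65/0.65)+4\delta<1.99,\qquad2\ln3>\ln g_0.$$
So we can choose $\tau\in[\tau_0,3\tau_0]$ such that every $\xi\in[0.65\tau,1.65\tau]$ is admissible.

We use Lemma 2.8 with $\hat r=\bar r_0$. By (8) and (9), if $\|\mathbf Z_N\|$ is admissible and at least $\tau/2$, the decay ends in a ready state, with all four defining inequalities strict.

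*Step 2: one cycle.* Start from a ready state. By Lemma 2.10, $\alpha_K\ge\kappa(1-T^{-2})$. So epoch $K$ is a spike with $Q^T=(1-o(1))\Gamma$. Lemma 2.7 applies with $\theta=o(1)$ and gives
$$\tau|z^+|\ge\tfrac12\exp(\sqrt T-4U)\|\mathbf x_K\|.$$
If the spike is regular, then $\|\mathbf X^+/\tau-\mathbf v\|\le1/20$. By (10) and Step 1, the decay ends in a ready state, whatever indices are drawn.

By (8), (10) and Lemma 2.10, from the end of this spike to the start of the next we have
$$\|\mathbf x\|\ge\tau|z^+|/20\ge\exp(\sqrt T/2)\|\mathbf x_K\|.$$
The cycle lasts at most $K+1+\kappa<2\kappa$ epochs.

*Step 3: entering the cycle.* Let $p_0,m_0$ correspond to $\eta_0$, so that $1\le p_0/m_0\le3$. Let $\mathcal C$ consist of the errors with $\kappa^{-1/4}<\|\mathbf X_0\|<\kappa^{1/4}$ for which
$$\ln\bigl(\nu^2(p_0/m_0)^2\|\mathbf X_0\|^2/\bar r_0\bigr)$$
is at distance more than $3\delta$ from $(\ln g_0)\mathbb Z$. For a uniformly random direction, $\ln\|\mathbf X_0\|$ has density $\exp(2t)(1+\exp(2t))^{-3/2}\le\exp(-|t|)$. The excluded fraction is therefore $O(\delta)+o(1)$. It is below $\delta_0$ once $\delta$ is small and $T$ is large.

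For $\mathbf e_0\in\mathcal C$, equation (5) and $1-m_0\ge\alpha_0/2$ give $r_1,b_1=O(\kappa^{-3/2})$. In the ensuing decay, $\|\mathbf Z_k\|=(1+o(1))(p_0/m_0)\|\mathbf X_0\|$, which is admissible. So the run reaches a ready state, and $\|\mathbf x_k\|\ge\|\mathbf x_0\|/20$ until the first spike.

*Step 4: growth.* Let $j_k$ count the spikes among the first $k$ epochs, and let $E_k$ be the event that all of them are regular. On $E_k$,
$$j_k\ge\lfloor k/(2\kappa)\rfloor,\qquad\|\mathbf x_k\|\ge\tfrac1{20}\exp(j_k\sqrt T/2)\|\mathbf x_0\|.$$
This proves (ii) and the second claim of (i).

Whether an epoch is a spike is known at its start, and a spike is regular with conditional probability $3^{1-J}$. So $3^{(J-1)j_k}\mathbf 1_{E_k}$ is a martingale with mean one. Once $\exp(\sqrt T)\ge2\cdot3^{J-1}$, we conclude that
$$\mathbb E\|\mathbf e_k\|^2\ge2^{\lfloor k/(2\kappa)\rfloor}\|\mathbf x_0\|^2/400.\qquad∎$$

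**Corollary 1.** *For every threshold $\epsilon$, Theorems 2.9 and 2.11 hold for STSG, on the problems constructed for the long method, provided $\|\mathbf e_0\|$ is sufficiently large.*

*Proof.* Along the paths used in the proofs, $\|\mathbf x_k\|\ge\|\mathbf x_0\|/20$. In the epochs covered by Lemma 2.7, $\|\mathbf s_k\|\ge\|\mathbf x_k\|$. In all other epochs, (5) gives $\|\mathbf s_k\|\ge\alpha_k\mu\|\mathbf x_k\|/4$. So for large $\|\mathbf e_0\|$ we always have $\mathbf s_k^\top A\mathbf s_k\ge\epsilon$, and STSG uses the long formula. ∎

**Corollary 2.** *For any of the three methods, let $\sigma_*(T,\kappa)$ be the supremum of the bounds on $\sigma$ that guarantee convergence for all quadratic problems of condition number $\kappa$ and all initial data. Convergence may be taken in mean square or along all sample paths. For fixed $c>2$, large odd $T$ and $cT\le\kappa\le T^2/2$,*
$$\ln\sigma_*(T,\kappa)=-T\ln(\kappa/T-1)+O(\sqrt T).$$
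*For every $T$ and $\kappa\le2T-1$, we have $\sigma_*\ge1/(16\kappa^2)$.*

*Proof.* Combine Theorems 2.4 and 2.11 with Corollary 1. ∎

**Remark 2.** The vectors (4) span $\mathbb R^3$, so the labels can place $\mathbf w_*$ anywhere. Divergence therefore also occurs from the usual start $\tilde{\mathbf w}_0=0$. On the same problems, SVRG with any constant $\eta\in[1/T,1]$ converges along every sample path, by Lemmas 2.2 and 2.3(b). The failure is caused by the stepsize rule.

## 3. Application to binary classification

We now turn to the setting of the experiments in [10]. STSG uses the short formula near the solution, so the example for the short method is the relevant one.

**Theorem 3.1.** *Let $n$ be a sufficiently large multiple of $6$, and let $T=2n$. There is a logistic regression problem (2) in $\mathbb R^3$ whose minimizer is unstable for STSG, in the following sense. For every $\epsilon>0$ and $\eta_0\in(0,1/T]$, there is a radius $\varrho>0$ such that, for at least $99\%$ of unit vectors $\mathbf e$ and all sufficiently small $t>0$ (depending on $\mathbf e$), the run started at $\mathbf w_*+t\mathbf e$ leaves the ball $\|\mathbf w-\mathbf w_*\|\le\varrho$ along every sample path.*

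*Proof.* Take the example of Theorem 2.11 for the short method, with $\kappa=50T$ and $\delta_0=0.01$. Use the features $2\mathbf a_i$ and the same $\lambda$, and give each of the three features the labels $+1$ and $-1$ equally often. Then $\mathbf w_*=0$ and $\nabla^2f_i(0)=A_i$.

Divide the iterates by $t$. As $t\to0$, the rescaled gradient differences and full gradient converge locally uniformly to those of the quadratic example. So any fixed number of epochs, along a fixed index sequence, depends continuously on $t\ge0$ and the initial state $(\mathbf e,\alpha)$, as long as the limiting $\mathbf s_k$ are nonzero. For small $t$, these epochs all use the short formula.

The ready states with $\|\mathbf e\|=1$ form a compact set. By Step 2 of the proof of Theorem 2.11, from each of them and along every index sequence, the quadratic run reaches the interior of the ready set within $2\kappa$ epochs, with its error more than doubled. There are finitely many index sequences of that length. By compactness, there is a $\varrho>0$ such that the logistic run does the same from every ready state with $0<\|\mathbf e\|\le\varrho$.

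For a direction in $\mathcal C$ and small $t$, Step 3 and continuity bring the logistic run to a ready state. Its error then keeps doubling until it exceeds $\varrho$. ∎

## 4. Conclusions

Raydan's theorem does not carry over to SVRG with two-point stepsizes. Any general convergence guarantee needs $T\ge(\frac12-o(1))\kappa$, even when the component Hessians are nearly identical, so the choice $T=2n$ is not always safe. For odd $T$, the tolerated dispersion drops at this threshold from inverse polynomial to $(\kappa/T-1)^{-T}$, up to a factor $\exp(O(\sqrt T))$.

These are worst-case results, and they do not say how often divergence occurs on real data. The proof of Theorem 2.11 gives a very large $T_0$, while Theorem 2.9 covers every $T\ge9$ but only in mean square. We do not know whether divergence is almost sure for $2<c<50$.
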